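# A short proof of consistency for supervised reduction in the dual space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu and Wang (2021) showed that supervised reduction via inverse regression predicts the sufficient reduction of a new observation at the root-$n$ rate, up to an orthogonal transformation. We give an elementary proof in three steps. The basis functions enter only through their hat matrix, and no eigenvector expansion is used. The proof needs fourth moments of the coordinates in place of sixth, and no moments of the basis functions beyond those of the coordinates. The same argument covers a misspecified basis, where we correct a normalization and a moment condition in the original statement.

*Key words and phrases:* Multidimensional scaling, out-of-sample prediction, principal fitted components, sufficient dimension reduction.

## 1. Introduction

A regression with many predictors is easier to plot and to model once the predictors are replaced by a few linear combinations that keep their information about the response. Principal fitted components (Cook, 2007; Cook and Forzani, 2008) estimate the coefficients of these combinations from an inverse regression model. Xu and Wang (2021) estimate the reduced coordinates directly, as Zhang et al. (2008) had done for sliced inverse regression. Their method, supervised reduction via inverse regression (SRIR), applies classical scaling to the fitted predictors and places a new observation by the formula of Gower (1968). Their main result, Theorem 1, states that this prediction converges to the sufficient reduction at the root-$n$ rate.

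Earlier work treats parts of the problem. Johnson (2008) proved root-$n$ consistency of the fitted subspace under isotropic errors. When the basis is larger than the reduction, his proof assumes normal errors and distinct eigenvalues, and it combines random matrix bounds with the perturbation method of Sibson (1979). Cook and Forzani (2008, Theorem 3.5) allowed nonnormal errors, an unknown covariance and a misspecified basis. Neither result controls the intercept that Gower's formula produces. Arias-Castro et al. (2020) bounded the error of such an embedding by the errors in the input distances, but here those errors do not tend to zero.

In this article, we compare whole configurations of $n$ points. The fitted configuration has size of order $\sqrt n$, yet its distance from the true one is bounded in probability. Centering, standardizing and truncating to the reduced dimension each cost only a bounded amount. This one estimate controls both the slope and the intercept of the prediction.

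The individual ingredients are known. The boundedness of the projected noise appears in Johnson (2008, Lemmas 2.2 and 2.3). Comparing a best low-rank approximation with the true signal is a standard device. The alignment inequality (S.3) below is classical; see Stewart and Sun (1990) and Arias-Castro et al. (2020, Example 1). Our contribution is their arrangement, including the treatment of the intercept that removes the sixth moments.

Section 2 describes the model and the method. Section 3 states the results, and Section 4 discusses the simplification. Complete proofs follow under Supplementary Materials. References to statements of Xu and Wang are to their accepted manuscript, SS-2017-0532.

## 2. A supervised inverse regression model

Let
$$
X=\mu+\Gamma v_Y+\epsilon\in\mathbb R^p,\qquad \Gamma^\top\Delta^{-1}\Gamma=I_d. \tag{2.1}
$$
The error $\epsilon$ is independent of $Y$, with mean zero and positive definite covariance $\Delta$. The coordinate vector $v_Y\in\mathbb R^d$ has mean zero and positive definite covariance. We observe independent copies $(x_i,y_i)$, $i=1,\dots,n$, of $(X,Y)$, and choose a basis $f_y\in\mathbb R^r$. The dimensions are fixed, with $d\le\min(p,r)$.

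The basis is *correctly specified* if $v_y=\beta f_y$ for a $d\times r$ matrix $\beta$ of rank $d$. Adding a constant to $f_y$ will not affect the method, so $\mathrm E(v_Y)=0$ is only a choice of origin. Centering at the sample mean, as Xu and Wang do, shifts $v_y$ by $O_P(n^{-1/2})$ and gives the same theorem.

Bold capitals denote matrices with $n$ rows, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

### 2.1 The method of Xu and Wang

Let $\mathbf X$ and $\mathbf F$ have rows $(x_i-\bar x)^\top$ and $(f_{y_i}-\bar f)^\top$. Let $\mathbf P_F$ be the orthogonal projection onto the column space of $\mathbf F$, and let $\mathbf P_n=\mathbf I_n-n^{-1}1_n1_n^\top$. As the method requires, we assume that $\mathbf F^\top\mathbf F$ is nonsingular with probability tending to one. The proofs show that the same holds for the other matrices inverted below. Put
$$
\hat\Delta=n^{-1}\mathbf X^\top(\mathbf I_n-\mathbf P_F)\mathbf X,\qquad
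\mathbf Z=\mathbf X\hat\Delta^{-1/2},\qquad
\mathbf L=\mathbf F(\mathbf F^\top\mathbf F)^{-1/2}.
$$
Let $\hat\rho_1\ge\dots\ge\hat\rho_r$ be the eigenvalues of $\mathbf L^\top\mathbf Z\mathbf Z^\top\mathbf L$, with orthonormal eigenvectors $\hat\phi_j$. The fitted coordinates are the rows $\hat v_i^\top$ of
$$
\hat{\mathbf V}=\mathbf L(\hat\rho_1^{1/2}\hat\phi_1,\dots,\hat\rho_d^{1/2}\hat\phi_d).
$$
For a new observation $x^*=\mu+\Gamma v_{y^*}+\epsilon_{y^*}$, the SRIR prediction is
$$
\hat v_{y^*}=\tfrac12(\hat{\mathbf V}^\top\hat{\mathbf V})^{-1}\sum_{i=1}^n\hat v_i\bigl(\|\hat v_i\|^2-\|z^*-z_i\|^2\bigr), \tag{2.2}
$$
where $z_i^\top$ is the $i$th row of $\mathbf Z$ and $z^*=\hat\Delta^{-1/2}(x^*-\bar x)$.

### 2.2 An affine form of the prediction

For vectors $a$ and $b$, define $g(a,b)=a(\|a\|^2-\|b\|^2)$.

**Proposition 1.** *We have $\hat{\mathbf V}=\mathbf P_F\mathbf ZQ$, where the columns of $Q$ are $d$ leading orthonormal right singular vectors of $\mathbf P_F\mathbf Z$. If $\hat{\mathbf V}^\top\hat{\mathbf V}$ is nonsingular, then*
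$$
\hat v_{y^*}=Q^\top z^*+\tfrac12(\hat{\mathbf V}^\top\hat{\mathbf V})^{-1}\sum_{i=1}^n g(\hat v_i,z_i). \tag{2.3}
$$

Thus SRIR is the principal fitted component reduction plus an intercept. We claim no novelty for this identity. It rests on the duality of Gower (1966) and on the interpretation of Gower's formula as a projection (see Trosset et al., 2025). Xu and Wang also report that the two methods predict equally well, and they refer to their supplement for an explanation.

## 3. Theoretical properties

### 3.1 Reduction when the basis is correct

The following is Theorem 1 of Xu and Wang, with a weaker moment assumption and a remainder that is uniform in the new observation.

**Theorem 1.** *Suppose that $v_y=\beta f_y$, and that $\mathrm E\|v_Y\|^4$ and $\mathrm E\|\epsilon\|^4$ are finite. There is a $d\times d$ orthogonal matrix $R$, not depending on the new observation, such that*
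$$
\hat v_{y^*}=R\,(v_{y^*}+\Gamma^\top\Delta^{-1}\epsilon_{y^*})+O_P(n^{-1/2}). \tag{3.4}
$$
*The remainder has norm at most $K_n(1+\|x^*\|)$ for all $x^*$, where $K_n=O_P(n^{-1/2})$ depends only on the training sample.*

The signs of the $\hat\phi_j$ are arbitrary, and changing one of them makes $\det R=1$ if desired. In general, $R$ must be allowed to depend on the training sample. If $\mathrm{Var}(v_Y)$ has distinct eigenvalues, the signs can be chosen so that a nonrandom $R$ works. Both facts are proved in Section S3.

### 3.2 Reduction when the basis is misspecified

Now drop the assumption $v_y=\beta f_y$. Suppose that $f_Y$ has mean zero and positive definite covariance, and define
$$
u_y=\mathrm{Cov}(v_Y,f_Y)\{\mathrm{Var}(f_Y)\}^{-1}f_y,\qquad W=\mathrm{Var}(v_Y-u_Y),
$$
$$
\Omega=\Delta+\Gamma W\Gamma^\top,\qquad M=(I_d+W)^{-1/2}.
$$

**Theorem 2.** *Suppose that $f_Y$, $v_Y$ and $\epsilon$ have finite fourth moments, and that $\mathrm{Cov}(f_Y,v_Y)$ has rank $d$. There are an orthogonal matrix $R$ and a vector $c_n$, neither depending on the new observation, such that*
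$$
\hat v_{y^*}=R\{c_n+M(v_{y^*}+\Gamma^\top\Delta^{-1}\epsilon_{y^*})\}+O_P(n^{-1/2}), \tag{3.5}
$$
*with the remainder bounded as in Theorem 1. The vector $c_n$ converges in probability to*
$$
c=\tfrac12\{\mathrm{Var}(Mu_Y)\}^{-1}\,\mathrm E\{g(Mu_Y,Mv_Y)\}.
$$
*If also $\mathrm E\{\|f_Y\|^6+\|f_Y\|^2\|v_Y\|^4\}<\infty$, then $c_n$ may be replaced by $c$ in (3.5).*

To compare this with Theorem 2 of Xu and Wang, note that their $\Omega$ equals ours. Their matrix $\Phi$ satisfies $\Phi f_y=Ou_y$ for an orthogonal $O$, and their matrix $A$ then simplifies to $O$. After $O$ is absorbed into $R$, their formula reads
$$
\hat v_{y^*}=R\Bigl[\tfrac12\{\mathrm{Var}(u_Y)\}^{-1}\mathrm E\{g(u_Y,v_Y)\}+v_{y^*}+\Gamma^\top\Omega^{-1}\epsilon_{y^*}\Bigr]+O_P(n^{-1/2}). \tag{3.6}
$$
Section S4 shows that $\Gamma^\top\Omega^{-1}=M^2\Gamma^\top\Delta^{-1}$. Replacing $(\Gamma,v_y)$ by $(\Gamma M^{-1},Mv_y)$ therefore turns (3.6) into (3.5) with intercept $c$. So Theorem 2 proves their formula under the normalization $\Gamma^\top\Omega^{-1}\Gamma=I_d$, provided $\mathrm E(\|f_Y\|^2\|v_Y\|^4)<\infty$ is added to their assumptions. The next two examples show that neither change can simply be omitted.

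### 3.3 Two toy examples

In both examples, $p=d=r=1$, $\mu=0$, $\Gamma=\Delta=1$ and $\epsilon\sim N(0,1)$.

**Example 1.** Let $Y\sim N(0,1)$, $f_y=y$ and $v_y=y+y^2-1$. Then $W=2$ and $\Omega=3$. By (3.5), the limiting prediction is $\pm\{c+(v_{y^*}+\epsilon_{y^*})/\sqrt3\}$. Under the normalization in (2.1), formula (3.6) would give $v_{y^*}$ and $\epsilon_{y^*}$ the coefficients $\pm1$ and $\pm1/3$.

**Example 2.** Let $Y$ be symmetric with $\mathrm P(|Y|>t)=1/t$ for $t\ge1$, and take the real roots $f_y=y^{1/7}$ and $v_y=y^{1/5}$. Then $f_Y$ has a finite sixth moment and $v_Y$ a finite fourth moment, as Xu and Wang assume. By symmetry, $c=0$. However, $\sqrt n\,c_n$ is not bounded in probability (Section S5). The root-$n$ rate with intercept $c$ therefore fails, for instance at $x^*=0$.

## 4. Discussion

The proof of Theorem 1 uses the singular value decomposition and the inequalities of Markov, Chebyshev and Cauchy–Schwarz. It needs no limit for $\mathbf F^\top\mathbf F/n$, for an estimate of $\beta$, or for any individual eigenvector. Tied eigenvalues and the case $r>d$ require no separate treatment. Sixth moments disappear because the two cubic terms in the intercept are kept together, so that they cancel before any variance is computed.

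Subspace consistency follows at once. For the estimate $\hat\Gamma=\mathbf X^\top\hat{\mathbf V}(\hat{\mathbf V}^\top\hat{\mathbf V})^{-1}$, Section S1 gives $\hat\Gamma^\top\hat\Delta^{-1}=Q^\top\hat\Delta^{-1/2}$, which is the slope of (2.3) in $x^*$. Comparing slopes in (3.4) or (3.5) yields $\hat\Delta^{-1}\hat\Gamma R=\Delta^{-1}\Gamma M+O_P(n^{-1/2})$, with $M=I_d$ for a correct basis. This recovers Theorem 3 of Xu and Wang.

The only earlier proof of (3.4) known to us is in the supplement of Xu and Wang, which we have not seen. We therefore cannot compare the two proofs line by line, and some steps may overlap. None of its lemmas is used here.

## Supplementary Materials

### S1. Proof of Proposition 1

The $\hat\phi_j$ are left singular vectors of $\mathbf L^\top\mathbf Z$. Let $Q=(q_1,\dots,q_d)$ contain matching right singular vectors, so that
$$
\mathbf L^\top\mathbf Zq_j=\hat\rho_j^{1/2}\hat\phi_j,\qquad \mathbf Z^\top\mathbf L\hat\phi_j=\hat\rho_j^{1/2}q_j.
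$$
Since $\mathbf L^\top\mathbf L=I_r$ and $\mathbf L\mathbf L^\top=\mathbf P_F$, the $q_j$ are leading right singular vectors of $\mathbf P_F\mathbf Z$, and
$$
\hat{\mathbf V}=\mathbf P_F\mathbf ZQ,\qquad
\hat{\mathbf V}^\top\hat{\mathbf V}=\mathrm{diag}(\hat\rho_1,\dots,\hat\rho_d),\qquad
\hat{\mathbf V}^\top\mathbf Z=\hat{\mathbf V}^\top\hat{\mathbf V}Q^\top .
$$
Because $\mathbf F$ is centered, $\sum_i\hat v_i=0$. Expanding the square, the sum in (2.2) therefore equals $2\hat{\mathbf V}^\top\mathbf Zz^*+\sum_i g(\hat v_i,z_i)$. This gives (2.3). ∎

### S2. Proof of Theorem 1

We use the Eckart–Young (1936) theorem in this form: if $Q$ contains $d$ leading right singular vectors of $\mathbf A$, then $\|\mathbf A-\mathbf AQQ^\top\|\le\|\mathbf A-\mathbf B\|$ for every $\mathbf B$ of rank at most $d$.

Write $\mathbf A\simeq\mathbf B$ when $\|\mathbf A-\mathbf B\|=O_P(1)$. This relation is transitive, and it is preserved under multiplication by matrices of operator norm at most one.

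The map $x\mapsto\Delta^{-1/2}(x-\mu)$ changes neither $\mathbf Z\mathbf Z^\top$ nor the distances $\|z^*-z_i\|$, so it leaves (2.2) unchanged. We may thus assume $\mu=0$, $\Delta=I_p$ and $\Gamma^\top\Gamma=I_d$. The leading term in (3.4) is then $R\Gamma^\top x^*$.

Write $v_i=v_{y_i}$, and let $\mathbf V$ and $\mathbf E$ have rows $v_i^\top$ and $\epsilon_i^\top$, so that $\mathbf X=\mathbf P_n(\mathbf V\Gamma^\top+\mathbf E)$. Then
$$
\mathbf P_F\mathbf V=\mathbf P_n\mathbf V,\qquad \mathbf P_F\mathbf E\simeq0. \tag{S.1}
$$
The first relation holds because $v_y=\beta f_y$. The second holds because, by independence,
$$
\mathrm E(\|\mathbf P_F\mathbf E\|^2\mid y_1,\dots,y_n)=p\,\mathrm{tr}(\mathbf P_F)\le pr.
$$

*Step 1: centering and standardizing.* The means $\bar v$, $\bar\epsilon$ and $\bar x$ are $O_P(n^{-1/2})$, so $\mathbf P_n\mathbf V\simeq\mathbf V$ and $\mathbf P_n\mathbf E\simeq\mathbf E$. By (S.1) and Chebyshev's inequality,
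$$
\hat\Delta=n^{-1}\mathbf E^\top(\mathbf P_n-\mathbf P_F)\mathbf E
=n^{-1}\mathbf E^\top\mathbf E+O_P(n^{-1})=I_p+O_P(n^{-1/2}).
$$
Hence $\hat\Delta^{-1/2}=I_p+O_P(n^{-1/2})$. Since $\|\mathbf X\|=O_P(n^{1/2})$, it follows that $\mathbf Z\simeq\mathbf X$. With (S.1), this gives
$$
\mathbf Z\simeq\mathbf V\Gamma^\top+\mathbf E,\qquad \mathbf P_F\mathbf Z\simeq\mathbf V\Gamma^\top. \tag{S.2}
$$

*Step 2: the slope.* The matrix $\mathbf V\Gamma^\top$ has rank at most $d$. By (S.2) and Eckart–Young,
$$
\mathbf V\Gamma^\top(I_p-QQ^\top)\simeq\mathbf P_F\mathbf Z(I_p-QQ^\top)\simeq0.
$$
Since $n^{-1}\mathbf V^\top\mathbf V=\mathrm{Var}(v_Y)+O_P(n^{-1/2})$ has a positive definite limit, $\Gamma^\top(I_p-QQ^\top)=O_P(n^{-1/2})$.

Take a polar decomposition $Q^\top\Gamma=RS$, with $R$ orthogonal and $S$ symmetric with eigenvalues in $[0,1]$. Then
$$
\|QR-\Gamma\|^2=2\,\mathrm{tr}(I_d-S)\le2\,\mathrm{tr}(I_d-S^2)=2\|\Gamma^\top(I_p-QQ^\top)\|^2. \tag{S.3}
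$$
Consequently,
$$
QR=\Gamma+O_P(n^{-1/2}),\qquad \hat{\mathbf V}R=\mathbf P_F\mathbf ZQR\simeq\mathbf V\Gamma^\top QR\simeq\mathbf V. \tag{S.4}
$$

*Step 3: the intercept.* Put $w_i=(v_i,x_i)$ and $h_i=(R^\top\hat v_i,z_i)-w_i$. By (S.2) and (S.4), $\sum_i\|h_i\|^2=O_P(1)$. By Markov's inequality, $\sum_i\|w_i\|^4=O_P(n)$.

As $g$ is a homogeneous cubic polynomial, $\|g(w+h)-g(w)\|\le C(\|w\|^2\|h\|+\|h\|^3)$ for a constant $C$. Also $R^\top g(\hat v_i,z_i)=g(w_i+h_i)$. By Cauchy–Schwarz,
$$
\Bigl\|\sum_i\{R^\top g(\hat v_i,z_i)-g(v_i,x_i)\}\Bigr\|
\le C\Bigl(\sum_i\|w_i\|^4\sum_i\|h_i\|^2\Bigr)^{1/2}+C\Bigl(\sum_i\|h_i\|^2\Bigr)^{3/2}
=O_P(n^{1/2}).
$$
By (S.4), $n^{-1}R^\top\hat{\mathbf V}^\top\hat{\mathbf V}R=\mathrm{Var}(v_Y)+O_P(n^{-1/2})$. By (S.4) and Step 1, $(QR)^\top z^*=\Gamma^\top x^*+O_P(n^{-1/2})(1+\|x^*\|)$. Substituting these estimates into (2.3), and noting that $\sum_i g(v_i,x_i)=O_P(n)$, we obtain
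$$
R^\top\hat v_{y^*}=\Gamma^\top x^*+c_n+O_P(n^{-1/2})(1+\|x^*\|),\qquad
c_n=\frac{\{\mathrm{Var}(v_Y)\}^{-1}}{2n}\sum_i g(v_i,x_i). \tag{S.5}
$$

Finally, $\|\Gamma v_i\|=\|v_i\|$, so the terms cubic in $v_i$ cancel:
$$
g(v_i,x_i)=-v_i\bigl(2v_i^\top\Gamma^\top\epsilon_i+\|\epsilon_i\|^2\bigr).
$$
Here $v_i$ and $\epsilon_i$ are independent, with mean zero and finite fourth moments. These summands therefore have mean zero and finite variance. Chebyshev's inequality gives $c_n=O_P(n^{-1/2})$, which proves the theorem. ∎

### S3. The choice of $R$

This section supports the remarks after Theorem 1 and is not needed for its proof.

Suppose that $\mathrm{Var}(v_Y)=R_0^\top\Lambda R_0$, with $R_0$ orthogonal and $\Lambda$ diagonal with entries $\lambda_1>\dots>\lambda_d$. Put $T=RR_0^\top$. By Section S1 and Step 3,
$$
T\Lambda T^\top=\mathrm{diag}(\hat\rho_1/n,\dots,\hat\rho_d/n)+O_P(n^{-1/2}).
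$$
Continuity of ordered eigenvalues gives $\hat\rho_j/n\to\lambda_j$ in probability. Multiplying on the right by $T$ gives $(\lambda_k-\hat\rho_j/n)T_{jk}=O_P(n^{-1/2})$. The orthogonal matrix $T$ is thus within $O_P(n^{-1/2})$ of a diagonal matrix of signs. After these signs are absorbed into the $\hat\phi_j$, (3.4) holds with $R=R_0$.

With tied eigenvalues, no fixed matrix need exist. Take $p=d=r=2$, $\mu=0$, $\Gamma=\Delta=I_2$, normal errors, and $v_y=f_y=(\cos y,\sin y)^\top$ with $Y$ uniform on $[0,2\pi)$. The law of $(v_Y,X)$ is invariant under simultaneous rotations. Hence the line spanned by $q_1$ is uniformly distributed for all large $n$, whereas a fixed $R$ would force $Q\to R^\top$.

### S4. Proof of Theorem 2

The derivation of (S.5) from (S.1) used only the following facts:

- $x_i=\Gamma v_i+\epsilon_i$, with $\Gamma^\top\Gamma=I_d$.
- The pairs $(v_i,\epsilon_i)$ are independent and identically distributed, with mean zero and finite fourth moments.
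- $\mathrm{Var}(v_i)$ is positive definite and $\mathrm{Var}(\epsilon_i)=I_p$.

In particular, it did not use independence between $v_i$ and $\epsilon_i$. We may therefore move the unfitted part of $v_Y$ into the error.

Since $\Omega\Delta^{-1}\Gamma=\Gamma(I_d+W)$, we have $\Gamma^\top\Omega^{-1}=M^2\Gamma^\top\Delta^{-1}$. Define
$$
\tilde X=\Omega^{-1/2}(X-\mu),\qquad
\tilde\Gamma=\Omega^{-1/2}\Gamma M^{-1},\qquad
\tilde v=Mu_Y,\qquad
\tilde\epsilon=\Omega^{-1/2}\{\Gamma(v_Y-u_Y)+\epsilon\}.
$$
As before, passing from $X$ to $\tilde X$ leaves the prediction unchanged. We have $\tilde X=\tilde\Gamma\tilde v+\tilde\epsilon$, $\tilde\Gamma^\top\tilde\Gamma=I_d$ and $\mathrm{Var}(\tilde\epsilon)=I_p$. The rank assumption makes $\mathrm{Var}(\tilde v)$ positive definite, so all three facts hold.

Next we check (S.1). Its first relation holds because $\tilde v$ is linear in $f_Y$. For the second, $f_Y\tilde\epsilon^\top$ has mean zero by the definition of $u_Y$, and it has finite variance. Hence $\mathbf F^\top\tilde{\mathbf E}=O_P(n^{1/2})$. Since $(\mathbf F^\top\mathbf F)^{-1}=O_P(n^{-1})$,
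$$
\|\mathbf P_F\tilde{\mathbf E}\|=\|(\mathbf F^\top\mathbf F)^{-1/2}\mathbf F^\top\tilde{\mathbf E}\|=O_P(1).
$$

Thus (S.5) applies. Because $\tilde\Gamma^\top\tilde x^*=M\Gamma^\top\Delta^{-1}(x^*-\mu)$, it gives (3.5) with
$$
c_n=\frac{\{\mathrm{Var}(\tilde v)\}^{-1}}{2n}\sum_i g(\tilde v_i,\tilde x_i).
$$
Now $\tilde X=\tilde\Gamma Mv_Y+\Omega^{-1/2}\epsilon$, so $\mathrm E(\|\tilde X\|^2\mid Y)$ equals $\|Mv_Y\|^2$ plus a constant. As $\mathrm E(\tilde v)=0$, it follows that $\mathrm E\{g(\tilde v,\tilde X)\}=\mathrm E\{g(Mu_Y,Mv_Y)\}$. The law of large numbers gives $c_n\to c$.

Lastly, $\|g(\tilde v,\tilde X)\|\le C\|f_Y\|(\|f_Y\|^2+\|v_Y\|^2+\|\epsilon\|^2)$. Under the additional moment condition this is square integrable, since $\epsilon$ is independent of $Y$. Then $c_n=c+O_P(n^{-1/2})$. ∎

### S5. Details of Example 2

Here $nc_n$ is a nonzero constant times the sum of the independent symmetric variables $\xi_i=g(\tilde v_i,\tilde x_i)$. When $|\epsilon_i|\le1$ and $|y_i|$ is large, $|\xi_i|$ is at least a positive constant times $|y_i|^{1/7+2/5}=|y_i|^{19/35}$. Since $19/35>1/2$, we have $n\,\mathrm P(|\xi_1|>K\sqrt n)\to\infty$ for every $K>0$. Hence $\max_i|\xi_i|/\sqrt n\to\infty$ in probability.

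Given the absolute values $|\xi_i|$, symmetry shows that $|\sum_i\xi_i|\ge\max_i|\xi_i|$ with probability at least $1/2$. So $\sqrt n\,c_n$ is not bounded in probability. ∎
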